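# Convergence of Neural Network Training for Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study neural networks trained on the squared minimum residual of a linear parabolic variational inequality. This loss is nonconvex and nonsmooth, and a small loss does not imply a small error: every supersolution above the obstacle is a limit of networks whose losses tend to zero. We prove that gradient flow selects the true solution all the same. For wide one-hidden-layer networks with activations such as tanh and an explicit initialization with polynomial tails, the loss decays algebraically, and so does the Sobolev error averaged over training time. The result holds in every dimension. It needs no regularization, no assumed bound on the trained networks and no regularity of the free boundary. With weight decay, all stationary points below the initial objective value converge to the solution as the decay parameter vanishes. Both results follow from one inequality that bounds the error by the loss, its gradient and the displacement of the parameters. We apply them to an optimal investment and stopping problem.

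**Keywords:** Variational inequality, neural network training, global convergence, implicit regularization, optimal stopping.

**MSC2020 Subject Classification:** 65K15, 68T07, 35K85, 60G40.

## 1 Introduction

Neural networks are now a common tool for optimal stopping and free-boundary problems. The value function of such a problem solves $\min\{\mathcal G[u],u-g\}=0$, where $\mathcal G$ is a parabolic operator and $g$ is the payoff. The most direct method replaces $u$ by a network $f$ and runs gradient descent on the squared $L^2$ norm of $\min\{\mathcal G[f],f-g\}$. It uses one network, no penalty parameter and no information about the stopping region. The basic question is whether this training finds $u$.

Existing convergence results fall into three groups: 1. Results on sequences of networks with vanishing loss. 2. Results on losses designed to control the error. 3. Results on the training dynamics.

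The first group includes the work of Sirignano and Spiliopoulos [2018] on quasilinear equations. Our starting point is Zhao and Zheng [2025], who analyze the minimum residual loss. For $u\in C^{1,2}$ they construct networks with vanishing loss. They prove convergence in $H^{0,1}$ provided, among other conditions, that the residuals stay bounded in $H^1$ and piecewise in $H^2$. Their analysis leaves open whether training drives the loss to zero, and whether it respects such bounds. Some condition is needed, as Proposition 1 below shows. Esteve-Yagüe et al. [2026] give other equations for which minimizing sequences miss the solution.

The second group changes the loss. Alphonse et al. [2024] use a minimax formulation with a test network. Khan et al. [2026] add a network for the multiplier, and Damircheli [2026] derives error certificates for parabolic obstacle problems. These formulations introduce further unknowns, and their estimates do not apply to the minimum residual.

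In the third group, Jiang et al. [2023] prove global convergence of gradient flow for wide networks and linear equations. Sirignano et al. [2026] extend this to semilinear elliptic equations with a smooth bounded nonlinearity in $(u,\nabla u)$. There the loss bounds the network in $H^2$, and their proof uses this bound. Hintermüller and Ning [2026] study a different, residual-driven iteration. They obtain finite-time error decompositions for strongly monotone equations, which include penalized variational inequalities. None of these arguments covers the minimum residual. It is nonsmooth in the highest derivatives, it does not bound the network, and its minimizing sequences have wrong limits.

We prove that gradient flow on the minimum residual converges to $u$, in the mean over training time. To our knowledge this is the first global convergence theorem for gradient training on a residual loss of a variational inequality. We also show that weight decay leaves no spurious stationary points below the initial objective value.

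The mechanism can be described informally. A network near a wrong supersolution has a small loss only if $\mathcal G[f]$ concentrates on a small set, and this requires a large displacement of the parameters. The loss is homogeneous in $f-g$ up to a bounded term, so the flow pulls the parameters back, except where an adjoint state is negative. The difficulty is that the two effects have the same order. At spatial resolution $\rho$, a wrong supersolution can cost a loss of only $\rho^2$, and the negative part of the adjoint state can also be of size $\rho^2$. We must therefore bound this negative part without losing a power of $\rho$. We do so by combining an obstacle problem for the adjoint state, the weak Harnack inequality and an iteration over level sets.

Several ingredients are known. The linearization of wide networks is due to Jacot et al. [2018] and Chizat et al. [2019]. The Fourier computation in Proposition 2 is of the kind used by Candès [1999]. For convex least squares, the regularizing effect of gradient descent is classical, see Yao et al. [2007]. The sign condition $pq\ge0$ below is the one used for finite-dimensional merit functions by Geiger and Kanzow [1996]. The point selection in Lemma 4 resembles the doubling lemma of Poláčik et al. [2007], and the iterations follow De Giorgi's method.

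Section 2 describes the model and the failure of loss minimization, see Proposition 1. Section 3 states the error inequality, see Theorems 1 and 2, and the convergence results, see Theorems 3 and 4. Section 4 treats optimal investment and stopping. The proofs are collected in Section 5, and Section 6 discusses what remains open.

**Notations.** Let $\Omega\subset\mathbb R^d$ be bounded, open and smooth. Put $\Omega_T=(0,T)\times\Omega$, $\Sigma=(0,T)\times\partial\Omega$, $\partial_p\Omega_T=(\{0\}\times\overline\Omega)\cup\Sigma$ and $D=d+2$. For $y=(t,x)$ define the cylinders
$$Q_\ell(y)=(t-\ell^2,t)\times B_\ell(x),\qquad P_\ell(y)=(t-\ell^2,t+\ell^2)\times B_\ell(x).$$
We write $v^\pm=\max\{\pm v,0\}$, and $\operatorname{avg}_A v$ for the mean of $v$ over $A$. Unmarked integrals are over $\Omega_T$, and $\|\cdot\|$ is the norm of $L^2(\Omega_T)$. The positive constants $c,C$ may change from line to line. They depend only on the data in Assumptions 1 and 2 and on the function $\omega$ in (2).

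**Function spaces.** The derivative $\partial_t^jD_x^\beta$ has *order* $2j+|\beta|$. We denote by $\|v\|_k$ and $|v|_k$ the $L^2$ norm and the supremum norm of all derivatives of order at most $k$. For even $k$, $\|\cdot\|_k$ is the norm of $H^{k/2,k}(\Omega_T)$. Let $X$ be the subspace of $H^{1,2}(\Omega_T)$ of functions vanishing on $\partial_p\Omega_T$, and $X_T$ the subspace of those vanishing on $\Sigma$ and at $t=T$. Errors are measured in the norm
$$\|v\|_V^2=\|v\|_{H^{0,1}(\Omega_T)}^2+\sup_{t}\|v(t,\cdot)\|_{L^2(\Omega)}^2 .$$

## 2 Model Formulation and Neural Network Training

We study the variational inequality
$$\min\{\mathcal G[u],\,u-g\}=0\ \text{ in }\Omega_T,\qquad u=g\ \text{ on }\partial_p\Omega_T,\tag{1}$$
where
$$\mathcal G[u]=\partial_tu-\sum_{i,j=1}^d a_{ij}\partial_{x_ix_j}u+\sum_{i=1}^d a_i\partial_{x_i}u+a_0u .$$
Let $\mathcal G^*$ be the formal adjoint of $\mathcal G$, let $a(t;\cdot,\cdot)$ be the bilinear form of its spatial part, and put $h=\mathcal G[g]$.

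**Assumption 1.**

- The coefficients and $g$ belong to $C^\infty(\overline{\Omega_T})$, and $a_0\ge0$.
- The matrix $(a_{ij})$ is symmetric and uniformly positive definite.
- $a(t;v,v)\ge c\|v\|^2_{H^1(\Omega)}$ for all $t$ and all $v\in H^1_0(\Omega)$.

Then (1) has a unique solution $u\in g+X$. In general $u$ is not in $C^{1,2}$.

Fix $\omega_0\in C^\infty(\overline\Omega)$ that is positive in $\Omega$ and vanishes on $\partial\Omega$ with nonzero gradient. Put $\omega(t,x)=t\,\omega_0(x)$. The networks are
$$f_\theta(y)=g(y)+\frac{\omega(y)}{\sqrt n}\sum_{i=1}^n\beta_i\,\psi(\alpha_i\cdot y+b_i),\qquad \theta=(\beta_i,\alpha_i,b_i)_{i\le n}\in\mathbb R^{n(d+3)},\tag{2}$$
where $\psi$ is smooth, bounded and nonconstant. For $f\in g+X$ the loss is
$$J(f)=\tfrac12\|w\|^2,\qquad w=\min\{\mathcal G[f],\,f-g\}.\tag{3}$$

**Remark 1.** Up to a constant factor, $J$ is the interior term of the loss of Zhao and Zheng [2025] with uniform sampling. Their initial and Dirichlet terms vanish for the networks (2). We omit their normal derivative term, since (1) does not prescribe the normal derivative.

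**Proposition 1.** *Let Assumption 1 hold, and let $v\in g+X$ satisfy $v\ge g$ and $\mathcal G[v]\ge0$. There are networks $f_k$ of the form (2) with $J(f_k)\to0$ and $f_k\to v$ in $H^{0,1}(\Omega_T)$.*

*Proof.* See 5.2. ∎

For example, $v=u+A\,\mathcal G^{-1}1$ is such a limit for every $A>0$. The effect is related to the homogenization of oscillating obstacles, see Cioranescu and Murat [1997]. It shows that a convergence proof must use more than the decay of the loss.

We now define the training. For $f\in g+X$, let $\chi:\Omega_T\to[0,1]$ be measurable, equal to $1$ where $\mathcal G[f]<f-g$ and equal to $0$ where $\mathcal G[f]>f-g$. Set
$$p=\chi w,\qquad q=(1-\chi)w,\qquad \xi(\phi)=\int\big(p\,\mathcal G[\phi]+q\,\phi\big)\quad\text{for }\phi\in X.\tag{4}$$
Let $\partial J(f)$ be the set of all such functionals $\xi$, and put $\partial_\theta J(\theta)=\{\xi(\nabla_\theta f_\theta):\xi\in\partial J(f_\theta)\}$. This is the ordinary gradient when ties in the minimum have measure zero, and it allows every rule for breaking ties. All parameters are trained by the gradient flow
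$$\dot\theta(\tau)\in-\partial_\theta J(\theta(\tau))\ \text{ for a.e. }\tau\ge0,\qquad\theta(0)=\theta^0 .\tag{5}$$
Global absolutely continuous solutions exist, see 5.6. Our results hold for all of them.

**Assumption 2.**

- $\psi'$ is a nonzero Schwartz function, as for tanh or the logistic function.
- The width $n$ is even. At initialization the units come in pairs with the same $(\alpha,b)$ and with outer weights $+1$ and $-1$. Thus $f_{\theta^0}=g$.
- The values of $(\alpha,b)$ are the first $n/2$ terms of an i.i.d. sequence. Their density is bounded above and below by positive multiples of
$$\frac1{m(\alpha)}\exp\Big(-\frac{b^2}{2(1+|\alpha|^2)}\Big),\qquad m(\alpha)=(1+\alpha_t^2+|\alpha_x|^4)^{s/2},\tag{6}$$
where $\alpha=(\alpha_t,\alpha_x)\in\mathbb R\times\mathbb R^d$ and $s$ is an even integer with $s\ge s_0(d)$.

**Remark 2.** The proofs work with $s_0(d)=400(d+2)^4$, a value we have not optimized. Larger $s$ means lighter tails. Assumption 2 allows the standard Gaussian law mixed with an arbitrarily small proportion of the law (6).

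## 3 Strong Convergence of Trained Networks

We first bound the error by quantities that are observed during training. We then apply this bound along the gradient flow and at stationary points.

### 3.1 An Error Inequality

Let $\Phi(y)=(\psi,\psi',y\psi')\in\mathbb R^{d+3}$, with $\psi$ and $\psi'$ evaluated at $\alpha\cdot y+b$. For a square integrable function $v(\alpha,b)\in\mathbb R^{d+3}$, put $\mathcal Av=\omega\,\mathbb E[v\cdot\Phi]$. Let $\mathcal H$ be the range of $\mathcal A$, with $\|z\|_{\mathcal H}^2=\min\{\mathbb E|v|^2:\mathcal Av=z\}$. This is the Hilbert space of the limiting tangent kernel.

**Proposition 2.** *Under Assumption 2, $\mathcal H=\omega H^{s/2,s}(\Omega_T)$ and*
$$c\|z/\omega\|_s\le\|z\|_{\mathcal H}\le C\|z/\omega\|_s .\tag{7}$$

*Proof.* See 5.3. ∎

The next theorem is the main estimate. It uses the network only through (7). Put $\kappa=4/(4s+1)$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. There are constants $K$ and $C$ with the following property. Let $f=g+z$ with $z\in\mathcal H$ and $J(f)\le J(g)$. Let $\xi\in\partial J(f)$, $\gamma=\|\xi\|_{\mathcal H^*}$ and $R\ge1+\|z\|_{\mathcal H}$, and define*
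$$\Delta=\xi(z)+K\big(\gamma^{2\kappa}+\gamma^2R^{2-4/s}\big).\tag{8}$$
*Then, with $E=\|f-u\|_V$,*
$$J(f)^2\le C\Delta,\qquad \frac{E^4}{1+E^2}\le C\big(J(f)+R^{2/(s-1)}\Delta\big).\tag{9}$$

*Proof.* See 5.4. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold. Almost surely, for all $\bar R,\varepsilon>0$, the following holds for all sufficiently large $n$. Let $|\theta-\theta^0|\le\bar R$, $J(f_\theta)\le J(g)$ and $\zeta\in\partial_\theta J(\theta)$. Then (9) holds for $f=f_\theta$, with $R=1+|\theta-\theta^0|$ and with $\Delta$ replaced by*
$$\Delta_\varepsilon=\zeta\cdot(\theta-\theta^0)+K\big(|\zeta|^{2\kappa}+|\zeta|^2R^{2-4/s}\big)+\varepsilon .$$

*Proof.* See 5.5. ∎

### 3.2 Convergence of the Gradient Flow

Along (5), the first term of $\Delta_\varepsilon$ is the derivative of $-\frac12|\theta-\theta^0|^2$, and $|\zeta|^2$ is the rate of decrease of the loss. Integrating in training time gives our main result.

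**Theorem 3.** *Let Assumptions 1 and 2 hold. Almost surely, for every $\mathcal T\ge1$ and all sufficiently large $n$, every solution of (5) satisfies*
$$J(f_{\theta(\mathcal T)})\le C\,\mathcal T^{-1/(2s)},\qquad \frac1{\mathcal T}\int_0^{\mathcal T}\|f_{\theta(\tau)}-u\|_V^2\,d\tau\le C\,\mathcal T^{-1/(8s^2)} .\tag{10}$$
*The network with averaged parameters $\bar\theta=\mathcal T^{-1}\int_0^{\mathcal T}\theta(\tau)\,d\tau$ satisfies $\|f_{\bar\theta}-u\|_V^2\le C\,\mathcal T^{-1/(8s^2)}$. The constant $C$ is deterministic and does not depend on $n$ or $\mathcal T$.*

*Proof.* See 5.6. ∎

**Remark 3.** By Markov's inequality, the proportion of times in $[0,\mathcal T]$ at which the error exceeds a fixed tolerance tends to zero. We do not prove that the error is small at every late time. The required width depends on $\mathcal T$ and on the sample, and we do not quantify it.

### 3.3 Convergence of Stationary Points

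For $\lambda>0$, consider the objective $J_\lambda(\theta)=J(f_\theta)+\frac\lambda2|\theta-\theta^0|^2$, with weight decay towards the initialization. We call $\theta$ stationary if $-\lambda(\theta-\theta^0)\in\partial_\theta J(\theta)$. In this case no averaging is needed.

**Theorem 4.** *Let Assumptions 1 and 2 hold. Almost surely, for every $\lambda\in(0,1]$ and all sufficiently large $n$, every stationary point $\theta$ with $J_\lambda(\theta)\le J_\lambda(\theta^0)$ satisfies*
$$J(f_\theta)\le C\lambda^{1/(2s)},\qquad\|f_\theta-u\|_V^2\le C\lambda^{1/(8s^2)} .$$

*Proof.* See 5.7. ∎

## 4 Application to Optimal Investment and Stopping

An investor in a Black–Scholes market chooses a portfolio and a stopping time to maximize discounted utility. The value function solves a fully nonlinear variational inequality. Zhao and Zheng [2025, Section 4] use duality and a change of variables to reduce it to (1) with $d=1$ and
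$$\mathcal G[u]=\partial_tu-\partial_x^2u+a_1\partial_xu+a_0u,\qquad g(x)=\tilde U(e^x).$$
Here $a_1$ and $a_0>0$ are constants, and $\tilde U$ is the dual utility. For computation, $x$ is restricted to a bounded interval $\Omega$. Assumption 1 holds whenever $\tilde U$ is smooth, as it is in their power and non-HARA examples. The primal value at wealth $k$ is recovered from a dual function $f$ by
$$\mathcal V[f](t,k)=\min_{x\in\overline\Omega}\{f(t,x)+ke^x\}.$$

**Corollary 1.** *Let $\tilde U$ be smooth and let Assumption 2 hold. In the setting of Theorem 3,*
$$\int_0^T\sup_{k}\big|\mathcal V[f_{\bar\theta}](t,k)-\mathcal V[u](t,k)\big|^2dt\le C\,\mathcal T^{-1/(8s^2)} .$$

*Proof.* The two minima differ by at most $\sup_x|f_{\bar\theta}-u|(t,x)$. In one dimension this is at most $C\|(f_{\bar\theta}-u)(t,\cdot)\|_{H^1(\Omega)}$. Apply Theorem 3. ∎

## 5 Proofs

### 5.1 Standard Estimates

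We use the following classical facts. For (S1), (S2) and (S5), see Ladyženskaja et al. [1968, Chapters II–IV] and Lions and Magenes [1972, Chapter 4]. For the obstacle problem, see Bensoussan and Lions [1982, Chapter 3]. For (S3) and (S4), see Trudinger [1968] and Lieberman [1996, Chapter VI]. All radii are bounded by a constant.

**(S1)** The maps $\mathcal G,\mathcal G-1:X\to L^2$ and $\mathcal G^*:X_T\to L^2$ are isomorphisms. Their inverses preserve order. They map bounded functions to continuous functions that lie in $W^{1,2}_k$ for all $k<\infty$. Coercivity gives
$$\|v\|_V^2\le C\int(v\,\mathcal G[v])^+\ \ (v\in X),\qquad \int v\,\mathcal G^*[v]\ge c\|v\|^2\ \ (v\in X_T).\tag{11}$$
For $F\in L^2$, the problem $\min\{\mathcal G[v]-F,v\}=0$ has a unique solution in $X$, and likewise for $\mathcal G^*$ in $X_T$. The norm of $X$ controls $\|\cdot\|_V$ and the norm of $L^{2+2/D}$. Both $X$ and $X_T$ embed compactly in $H^{0,1}$.

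**(S2)** Let $F$ be smooth and vanish near $\{0\}\times\partial\Omega$. Then $\phi=\mathcal G^{-1}F$ is smooth on $\overline{\Omega_T}$, and $|\phi|_k\le C_k|F|_k$ for $k\ge2$. If $F$ vanishes near $t=0$, then $\|\phi\|_{k+2}\le C_k\|F\|_k$ for even $k$. If in addition $F=0$ in $Q_\ell(y)\cap\Omega_T$, the derivatives of $\phi$ of order $k$ at $y$ are bounded by $C_k\ell^{-k-D/2}\|\phi\|$.

**(S3)** (Local maximum principle.) Let $A\ge0$. If $\mathcal G^*[v]\le A$ on $\{v>0\}\cap P_\ell$, then
$$\sup_{P_{\ell/2}}v^+\le C\big(\operatorname{avg}_{P_\ell}(v^+)^2\big)^{1/2}+CA\ell^2 .$$
The same holds for $\mathcal G-1$ with the cylinders $Q_\ell(y)$. If $v\in X$ is extended by zero, any vertex $y\in\Omega_T$ is allowed.

**(S4)** (Weak Harnack inequality.) Let $v\in H^{1,2}$ be continuous, with $v\ge0$ and $\mathcal G[v]\ge-A$ in $Q_{4\ell}(t,x)$, where $A\ge0$. Then
$$\operatorname{avg}_{P_\ell(t-3\ell^2,x)}v\le C\big(v(t,x)+A\ell^2\big).$$

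**(S5)** Let $[v]_s$ be the $L^2(P_\ell)$ norm of the derivatives of order exactly $s$. Sobolev embedding and scaling give
$$\sup_{P_\ell}|v|\le C\operatorname{avg}_{P_\ell}|v|+C\ell^{s-D/2}[v]_s .$$
If $\phi$ is smooth and vanishes on $\partial_p\Omega_T$, Taylor's formula shows that $\phi/\omega$ is smooth and $|\phi/\omega|_s\le C|\phi|_{s+3}$.

### 5.2 Proof of Proposition 1

Fix $\delta\in(0,1)$. Let $I_k$ be the set of points of $\Omega_T$ at which the fractional part of $kt$ is less than $\delta$. Define $v_k\in g+X$ by $\mathcal G[v_k]=\delta^{-1}1_{I_k}\mathcal G[v]\ge0$. The right sides converge weakly in $L^2$ to $\mathcal G[v]$, so $v_k\to v$ in $H^{0,1}$. Since $v\ge g$,
$$|\min\{\mathcal G[v_k],v_k-g\}|\le|v_k-v|+(v-g)1_{I_k}.$$
Hence $\limsup_kJ(v_k)\le\frac\delta2\|v-g\|^2$. Let $\delta\to0$ along a diagonal sequence.

It remains to replace these functions by networks. By (S1), (S2) and (S5), the functions $\omega\phi$ with smooth $\phi$ are dense in $X$. Networks with a smooth, bounded, nonconstant activation are dense in $C^2$ on compact sets, see Hornik [1991, Theorem 3]. Finally, $J$ is continuous on $g+X$. ∎

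### 5.3 Proof of Proposition 2

For $F\in L^2(\Omega_T)$, extended by zero, put $\|F\|_{-s}^2=\int_{\mathbb R^{1+d}}|\hat F|^2/m$. This is equivalent to the dual norm of $\|\cdot\|_s$. By duality it suffices to prove
$$c\|F\|_{-s}^2\le\mathbb E\Big|\int F\,\Phi\Big|^2\le C\|F\|_{-s}^2 .$$
For $j=0,1$ define
$$I_j(F)=\frac1{2\pi}\int_{\mathbb R^{1+d}}\int_{\mathbb R}|k|^{-2j}\,|\widehat{\psi'}(k)|^2\,|\hat F(k\alpha)|^2\,\frac{dk\,d\alpha}{m(\alpha)} .$$
By Plancherel's theorem in $b$, $I_0(F)$ is the integral of $|\int F\,\psi'(\alpha\cdot y+b)\,dy|^2$ against $db\,d\alpha/m(\alpha)$. If $\int F=0$, then $I_1(F)$ is the same integral with $\psi$ in place of $\psi'$.

For the upper bound, split the integral at $|k\alpha|=1$. For $|k\alpha|\le1$ we have $|\hat F(k\alpha)|\le C\|F\|_{-s}$, with an extra factor $|k\alpha|$ if $\int F=0$. For $|k\alpha|>1$, substitute $\tilde\alpha=k\alpha$ and use
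$$m(\tilde\alpha/k)^{-1}\le C(|k|^s+|k|^{2s})\,m(\tilde\alpha)^{-1}.$$
Thus $I_0(F)\le C\|F\|_{-s}^2$, and $I_1(F)\le C\|F\|^2_{-s}$ if $\int F=0$. The mean of a general $F$ is bounded by $C\|F\|_{-s}$, and its contribution is controlled because $\psi$ is bounded. The components $y\psi'$ are covered by $\|yF\|_{-s}\le C\|F\|_{-s}$.

For the lower bound, restrict $k$ to a compact interval that avoids $0$ and the zeros of $\widehat{\psi'}$. This gives $I_0(F)\ge c\|F\|_{-s}^2$. For large $A$ and $b^2>A^2(1+|\alpha|^2)$, rapid decay gives $\|\psi'(\alpha\cdot y+b)\|_s\le C/|b|$. This region therefore contributes at most $CA^{-1}\|F\|_{-s}^2$ to $I_0(F)$. Outside it, the exponential in (6) is at least $e^{-A^2/2}$. Fixing $A$ large completes the proof. ∎

### 5.4 Proof of Theorem 1

Fix $f=g+z$ and $\xi$, with $w,p,q$ as in (3) and (4). We have $\|w\|\le C$ and $\|z\|_s\le CR$. In particular $w$ is bounded. Put
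$$\mu=\mathcal G[f]-w=\mathcal G[z]+h-w\ge0 .$$
The definitions give the pointwise relations
$$pq\ge0,\quad p\mu=0,\quad p\le z^+,\quad z^+1_{\{\mu>0\}}-z^-\le q\le z^+,\quad z^-\le|w|,\quad 0\le qz\le w^2.\tag{12}$$

Define the adjoint state $r\in X_T$ by $\mathcal G^*[r]=q$, and set $\sigma=p+r$. Then
$$\xi(\phi)=\int\sigma\,\mathcal G[\phi]\qquad\text{for }\phi\in X.\tag{13}$$
Let $\tilde r\in X_T$ solve $\min\{\mathcal G^*[\tilde r]-q,\tilde r\}=0$, and put
$$Y=\tilde r-r,\qquad\nu=\mathcal G^*[Y]\ge0,\qquad\mathcal D=\int\tilde r\mu\ge0 .$$
Since $\mathcal G^*[\tilde r]=0$ a.e. on $\{\tilde r=0\}$, we have $\nu=-q1_{\{\tilde r=0\}}$. Hence
$$0\le\nu\le z^-,\qquad Y\ge r^-,\qquad Y=-r\ \text{ on }\{\nu>0\}.\tag{14}$$
Integration by parts gives $\mathcal D=\int_{\{\tilde r>0\}}qz+\int\tilde r(h-w)$. Together with (4), this yields
$$\xi(z)=\|w\|^2-\int ph,\qquad|\xi(z)|+\mathcal D+\|p\|^2\le C.\tag{15}$$

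We first show that $\mathcal D$ controls the error.

**Lemma 1.** $E^4/(1+E^2)\le C\big(J(f)+R^{2/(s-1)}\mathcal D\big)$.

*Proof.* For $\varepsilon>0$, let $e\in X$ solve the penalized equation
$$\mathcal G[e]+\varepsilon^{-1}\pi=\mu,\qquad\pi=(e-z^+)^+.$$
Testing with $e^-$ shows that $e\ge0$. Testing with $e$ gives
$$\|e\|_V^2+\varepsilon^{-1}\|\pi\|^2\le C\int\mu e .$$
So $e$ stays bounded and $\pi\to0$ in $L^2$ as $\varepsilon\to0$. Note that $z^+\ge e-\pi$ and $z^-e=z^-\pi$. By (12),
$$\mathcal D\ge\int\tilde r\,\mathcal G[e]=\int(q+\nu)e\ge\int_{\{\mu>0\}}z^+e-\int z^-e\ge\int_{\{\mu>0\}}e^2-o(1).$$
Therefore $\|e\|_V^2\le C\|\mu\|\sqrt{\mathcal D}+o(1)$.

Next let $v=f-u-e$, so that $\mathcal G[v]=w+\varepsilon^{-1}\pi-\mathcal G[u]$. Where $\pi>0$ we have $v<0$. Since $(u-g)\,\mathcal G[u]=0$, we also have $-v\,\mathcal G[u]=(e-z)\,\mathcal G[u]\le(\pi+z^-)\,\mathcal G[u]$. Thus
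$$v\,\mathcal G[v]\le|vw|+(\pi+|w|)\,\mathcal G[u],$$
and (11) gives $\|v\|_V^2\le C\|w\|+o(1)$. Letting $\varepsilon\to0$, we obtain
$$E^2\le C\|w\|+C\|\mu\|\sqrt{\mathcal D}.\tag{16}$$

It remains to show that $\|\mu\|\le C(1+E)R^{1/(s-1)}$. The function $U=\mathcal G^{-1}\mu$ is nonnegative, and $z-U=\mathcal G^{-1}(w-h)$ is bounded in $X$. So $\|U\|_V\le C(1+E)$. With norms and inner products in $L^2(\Omega)$,
$$\|U(t+k)-U(t)\|^2=\|U(t+k)\|^2-\|U(t)\|^2-2\int_t^{t+k}\big(\partial_tU(t'),U(t)\big)\,dt'.$$
Since $\mu\ge0$ and $U\ge0$, the last integrand is at least $-a(t';U(t'),U(t))$. Integrating over $t\in(0,T-k)$ bounds the left side by $Ck\|U\|_V^2$. Hence the time increment of $z$ with step $k$ has $L^2$ norm at most $C(1+E)\sqrt k$.

Let $\ell\le1$, and divide $(0,T)$ into intervals of length comparable to $\ell^2$. On each interval, apply the interpolation inequality in $t$ to $z$ minus its time mean. Apply the interpolation inequality in $x$ to $\nabla z$. Together they give
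$$\|z\|_2\le C\ell^{-1}(1+E)+C\ell^{s-2}R .$$
Choose $\ell=R^{-1/(s-1)}$, use $\|\mu\|\le C(1+\|z\|_2)$ and square (16). ∎

The main task is to bound $\mathcal D$. Let $\rho_0$ be a small constant, and suppose that
$$0<\rho\le\rho_0,\qquad R\le\rho^{-s-4},\qquad\gamma\le\rho^{s+1/4}.\tag{17}$$
We will prove that
$$\mathcal D+\|p\|^2\le C\big(\xi(z)+C\rho^2\big).\tag{18}$$
Lemmas 2 to 5 assume (17). The first says that $\sigma$ is small on scales at least $\rho$. For $\delta>0$, let $\Omega_T^\delta$ be the set of points of $\Omega_T$ with $t>\delta^2$ and $\operatorname{dist}(x,\partial\Omega)>\delta$. From now on $\delta=\rho^{1/16}$.

**Lemma 2.**

*(a) If $F$ is smooth and vanishes near $\{0\}\times\partial\Omega$, then $|\int\sigma F|\le C\rho^s|F|_{s+3}$.*

*(b) If $\|F\|_2\le1$, then $|\int\sigma F|\le C\rho\,(\|\sigma\|+\rho)$.*

*(c) If $F\in C_c^\infty(\Omega_T^\delta)$ and $\|F\|_j\le\rho^{-j}$ for $0\le j\le s-2$, then $|\int\sigma F|\le C\rho^{2+1/16}$.*

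*Proof.* Let $\phi=\mathcal G^{-1}F$. In cases (a) and (c), (7) and (13) give $|\int\sigma F|\le C\gamma\|\phi/\omega\|_s$. Part (a) follows from (S2) and (S5).

For (b), put $\ell=\rho^{2/3}$. Extend $F$ and mollify it with an even kernel at parabolic scale $\ell$. This changes $F$ by at most $C\ell^2$ in $L^2$. Multiply the result by a cutoff at the same scale, which vanishes near $\{0\}\times\partial\Omega$ and equals one outside $\{t<\ell^2,\ \operatorname{dist}(x,\partial\Omega)<\ell\}$. The $L^2$ norm of $F$ on this set is at most $C\ell^{3/2}$, because $\sup_t\|F(t)\|_{H^1(\Omega)}\le C$. We obtain $\tilde F$ with
$$\|F-\tilde F\|\le C\rho,\qquad|\tilde F|_{s+3}\le C\ell^{-s-3-D}\le C\rho^{2-s}.$$
Now apply (a) to $\tilde F$.

For (c), (S2) and interpolation in $x$ give $\|\phi\|_j\le C\rho^{2-j}$ for $2\le j\le s$. Take a cutoff $\chi_\delta$ at parabolic scale $\delta$ that equals one on $\Omega_T^{\delta/2}$ and vanishes outside $\Omega_T^{\delta/4}$. The derivatives of $\chi_\delta/\omega$ of order $j$ are bounded by $C\delta^{-3-j}$. Leibniz's rule gives
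$$\|\chi_\delta\phi/\omega\|_s\le C\sum_{j=0}^s\delta^{-3-(s-j)}\|\phi\|_j\le C\delta^{-3}\rho^{2-s}.$$
Since $F$ vanishes outside $\Omega_T^\delta$, the local estimate in (S2) gives
$$|(1-\chi_\delta)\phi|_{s+3}\le C\delta^{-s-3-D}\le C\rho^{2-s}.$$
Using (S5) for this part, we conclude that $|\int\sigma F|\le C\gamma\delta^{-3}\rho^{2-s}\le C\rho^{2+1/16}$. ∎

The next lemma reduces (18) to a bound on
$$\Theta(\lambda)=\lambda+\int_{\{r<-\lambda\}}z^-,\qquad\lambda>0 .$$
This measures the violation of the obstacle on the set where the adjoint state is negative. Let $W=(\mathcal G-1)^{-1}|p|$, so that $W\ge0$ and $\|W\|_2\le C\|p\|$.

**Lemma 3.** *For every $\lambda>0$,*
$$z^-\le W+C\|w\|^{4/(D+4)},\tag{19}$$
$$\|r^-\|_{L^1}\le\|Y\|_{L^1}\le C\Theta(\lambda),\tag{20}$$
$$\mathcal D+c\|p\|^2\le\xi(z)+C\rho^2+C\Theta(\lambda).\tag{21}$$

*Proof.* Put $v=-z-W$. Where $v>0$ we have $z<0$, so $\mathcal G[f]\ge p+q\ge-|p|+z$. Hence $(\mathcal G-1)v\le h$ there. Also $v^+\le|w|$. By (S3), $\sup v^+\le C(\ell^{-D/2}\|w\|+\ell^2)$. The choice $\ell=\|w\|^{2/(D+4)}$ proves (19).

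Next let $C_1=\sup|\mathcal G^*[1]|$ and
$$\bar Y=\lambda e^{C_1(T-t)}+(\mathcal G^*)^{-1}\big(\nu1_{\{Y>\lambda\}}\big).$$
Where $Y>\bar Y$ we have $Y>\lambda$, and so $\mathcal G^*[Y-\bar Y]\le0$. Testing with $(Y-\bar Y)^+$ gives $Y\le\bar Y$. Since $\mathcal G^{-1}1$ is bounded, duality gives $\int\bar Y\le C\lambda+C\int_{\{Y>\lambda\}}\nu$. Now (20) follows from (14).

For (21), insert $\mathcal G[z]=\mu+(\sigma-r+q)-h$ in (13) and use $p\mu=0$. This gives the identity
$$\xi(z)=\mathcal D-\int Y\mu+\|\sigma\|^2+\int pq+\int r\,\mathcal G^*[r]-\int\sigma(r+h).$$
We have $\|r+h\|_2\le C$ and $p=\sigma-r$. By (11), (12) and Lemma 2(b), the last four terms add up to at least $c\|p\|^2-C\rho^2$.

By (14), $\nu z\le-\nu^2$. By (19), $w^-\le|p|+z^-\le|p|+W+C$. Therefore
$$\int Y\mu=\int\nu z+\int Y(h-w)\le-\|\nu\|^2+C\|Y\|_{L^1}+C\|Y\|\,\|p\| .$$
The embedding $X_T\subset L^2$ is compact, so $\|Y\|\le\varepsilon\|\nu\|+C_\varepsilon\|Y\|_{L^1}$ for every $\varepsilon>0$. Fix $\varepsilon$ small enough to absorb $C\varepsilon\|\nu\|\|p\|$ into $\|\nu\|^2+\frac c2\|p\|^2$. Since $\|p\|\le C$, (21) follows from (20). ∎

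We now introduce the scales
$$\epsilon_0=\frac1{20D},\qquad\Lambda=\rho^{-\epsilon_0/(6D^2)},\qquad\vartheta=\Lambda^{-2D-1},\qquad L=\Lambda^{2D+3}\rho .$$
Since $D\ge3$ and $s\ge400D^4$, they satisfy
$$\vartheta^{-1}(L/\rho)^{D+2}\le\rho^{-\epsilon_0},\qquad\Lambda^{D-s}\le\rho^{D+6}.\tag{22}$$
Functions in $X$ or $X_T$ are extended by zero for $x\notin\Omega$. The next lemma shows that, near any significant violation of the obstacle, $r\ge-C\rho^2$ on a set of definite size.

**Lemma 4.** *There are a constant $C_0\ge1$ and a measurable set $Z\subset\Omega_T$ with*
$$\int_Zz^-\le C\rho^2\big(1+\rho^{-\epsilon_0}\|w\|\big)$$
*such that every $y=(t,x)\in\Omega_T\setminus Z$ with $t>L^2$ satisfies*
$$\big|Q_L(y)\cap\{r>-C_0\rho^2\}\big|\ge c\,\Lambda^{-2}\rho^D .$$

*Proof. Step 1: the exceptional set.* For $j\ge1$ let
$$W_j=\mathcal G^{-1}\big(|w|1_{\{t>(j-1)L^2\}}\big).$$
It is continuous and nonnegative. For $t>(j-1)L^2$ we have $\mathcal G[z+W_j]\ge-\sup|h|$. For $y$ with $jL^2<t\le(j+1)L^2$, put
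$$\mathcal W(y)=W_j(y)+\operatorname{avg}_{Q_L(y)}W_j .$$
The energy estimate gives $\|W_j(t)\|_{L^2(\Omega)}\le\int_{(j-1)L^2}^t\|w(t')\|_{L^2(\Omega)}\,dt'$. Summing over $j$ shows that $\mathcal W$ has $L^2$ norm at most $CL^2\|w\|$. Define
$$Z_1=\big\{y:\ t>L^2,\ z^-(y)\le\rho^2+\vartheta^{-1}(L/\rho)^D\,\mathcal W(y)\big\}.$$
By (22), $Z_1$ satisfies the bound required of $Z$.

Fix an integer $k=k(d)$ with $\Lambda^{1-k}\le\rho^{D+3}$, and a smooth probability density with compact support in $P_{2^{-k}}(0)$. Let $\varphi_{\ell,y'}$ be its parabolic rescaling to a probability density on $P_{2^{-k}\ell}(y')$. Call $y'$ *bad* if $P_\rho(y')\subset\Omega_T^\delta$ and $|\int\sigma\varphi_{\rho,y'}|>\rho^2$.

Take a maximal family of bad points whose cylinders $P_\rho$ are disjoint, and let $N$ be its size. Add up their densities with the signs of the corresponding integrals. The sum $F$ satisfies $\|F\|_j\le C\sqrt N\rho^{-D/2-j}$. Lemma 2(c) gives $N\rho^2\le C\sqrt N\rho^{-D/2}\rho^{2+1/16}$, that is, $N\rho^D\le C\rho^{1/8}$.

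Call $y$ *shallow* if $z^-(y)<2L\rho$, and *deep* otherwise. Let $Z_2$ be the set of shallow points $y$ for which $Q_L(y)$ contains a bad point or is not contained in $\Omega_T^\delta$. Then $|Z_2|\le C(\delta+NL^D)$. By (22),
$$\int_{Z_2}z^-\le C\rho^2(L/\rho)^{D+1}\rho^{1/16}\le C\rho^2 .$$

Set $Z=Z_1\cup Z_2$, and fix $y\notin Z$ with $t>L^2$. If $\operatorname{dist}(x,\partial\Omega)\le L/2$, then $r=0$ on a fixed proportion of $Q_L(y)$, and we are done. We may therefore assume that $Q_{L/2}(y)\subset\Omega_T$.

*Step 2: a cylinder on which $z^+$ is small.* Put $\ell=\rho$ if $y$ is shallow, and $\ell=\Lambda\rho$ if $y$ is deep. We claim that some cylinder $P=P_\ell(y_2)\subset Q_{L/2}(y)$ satisfies
$$\operatorname{avg}_Pz^+\le C\rho^2,\qquad\sup_Pz^+\le C\Lambda^{2D}\rho^2 .\tag{23}$$

Let $v=z+W_j$, where $j$ is the index of $y$. Since $y\notin Z_1$, we have $-v(y)\ge z^-(y)/2\ge\rho^2/2$. Start at $y$. If the cylinder $Q_{4\ell}$ of the current point contains a point where $-v$ is more than $1+\vartheta$ times its current value, move there and repeat.

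Since $-v\le z^-\le C\rho^{-s-4}$, there are at most $C\vartheta^{-1}\log(1/\rho)$ moves. Their total parabolic length is at most $CL\Lambda^{-1}\log(1/\rho)$. For small $\rho_0$, all cylinders visited thus lie in $Q_{L/2}(y)$. We end at a point $y_1=(t_1,x_1)$ with
$$M:=-v(y_1)\ge z^-(y)/2,\qquad v+(1+\vartheta)M\ge0\ \text{ on }Q_{4\ell}(y_1).$$

The function $\bar v=v+(1+\vartheta)M$ equals $\vartheta M$ at $y_1$. It satisfies $\mathcal G[\bar v]\ge-\sup|h|$, because $a_0\ge0$. Put $y_2=(t_1-3\ell^2,x_1)$. Then (S4) gives $\operatorname{avg}_P\bar v\le C(\vartheta M+\ell^2)$. Since $y\notin Z_1$, we also have
$$\operatorname{avg}_PW_j\le(L/\rho)^D\mathcal W(y)\le2\vartheta M.$$
Hence $\bar z=z+(1+\vartheta)M=\bar v-W_j$ satisfies
$$\operatorname{avg}_P|\bar z|\le C(\vartheta M+\ell^2).$$
Apply (S5) to $\bar z$ on the subcylinders of $P$ of radius $\rho/\Lambda$. By (17) and (22), the derivative term is at most $C(\rho/\Lambda)^{s-D/2}R\le C\rho^2$. Since $\ell\le\Lambda\rho$, we get
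$$\sup_P|\bar z|\le C\Lambda^{2D}(\vartheta M+\ell^2).$$

If $\vartheta M\ge\ell^2$, the right side is at most $CM/\Lambda<M$. Then $z<0$ on $P$, and (23) holds. This is always the case for deep points, where $\vartheta M\ge\vartheta L\rho=\ell^2$. In the remaining case, $\vartheta M<\ell^2=\rho^2$, and (23) follows from $z^+\le|\bar z|$.

*Step 3: a lower bound for a mean of $r$.* Let $\varphi=\varphi_{\ell,y_2}$. We have $|\int\sigma\varphi|\le\rho^2$. For shallow $y$, this holds because $y\notin Z_2$. For deep $y$, Lemma 2(a) and (22) give the bound $C\rho^s(\Lambda\rho)^{-s-3-D}\le C\rho^3$. Since $r=\sigma-p\ge\sigma-z^+$, (23) yields a constant $C_0\ge1$ with
$$\int\varphi\,r\ge-(C_0-1)\rho^2 .\tag{24}$$

*Step 4: from a mean to a set.* Put $\hat r=r+C_0\rho^2$, and let $S_i$ be the supremum of $\hat r^+$ on $P_{2^{-i}\ell}(y_2)$. By (24), $S_k\ge\rho^2$. By (12) and (23), $\mathcal G^*[\hat r]\le C\Lambda^{2D}\rho^2$ in $P$.

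Suppose that $|P\cap\{\hat r>0\}|\le\Lambda^{-2}|P|$. Then (S3) and $\|r\|\le C$ give
$$S_1\le C\rho^{-D},\qquad S_{i+1}\le C\Lambda^{-1}S_i+C\rho^3\quad(1\le i<k).$$
By the choice of $k$, this implies $S_k\le C\rho^3$, a contradiction for small $\rho_0$. So $|P\cap\{\hat r>0\}|>\Lambda^{-2}|P|$, which proves the lemma. ∎

Outside $Z$, a point where $r$ is very negative is thus close to a set where it is not. An energy estimate limits how often this can happen.

**Lemma 5.** *For $\lambda\ge C_0\rho^2$,*
$$\big|\{r<-3\lambda\}\setminus Z\big|\le C\rho^{2-\epsilon_0}\,\Theta(\lambda)/\lambda .$$

*Proof.* Put $v=-r$ and $\mathbf a=(a_{ij})$. Write the adjoint equation as
$$-\partial_tv-\operatorname{div}(\mathbf a\nabla v)+\tilde a\cdot\nabla v+\tilde a_0v=-q,$$
with smooth $\tilde a$ and $\tilde a_0$. Test it with $v_\lambda=\min\{(v-\lambda)^+,2\lambda\}$. The time derivative gives a nonnegative term. After an integration by parts, the lower order terms are bounded by $C\lambda\|r^-\|_{L^1}$. Also $\int q^-v_\lambda\le2\lambda\Theta(\lambda)$. By (20),
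$$\|\nabla v_\lambda\|^2+\int|q|\,v_\lambda\le C\lambda\,\Theta(\lambda).$$

Let $\Psi:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,2]$ and one on $[3,\infty)$. The function $H=\Psi(v/\lambda)$ vanishes on $\Sigma$ and satisfies $-\partial_tH=\operatorname{div}(\mathbf a\nabla H)+F$, where
$$F=-\lambda^{-1}\Psi'(v/\lambda)\,(q+\tilde a\cdot\nabla v+\tilde a_0v)-\lambda^{-2}\Psi''(v/\lambda)\,\mathbf a\nabla v\cdot\nabla v .$$
Both $F$ and $\nabla H$ vanish outside $\{2\lambda<v<3\lambda\}$. On that set, $v_\lambda\ge\lambda$ and $\nabla v_\lambda=\nabla v$. Since $\Theta(\lambda)\ge\lambda$, we get
$$\|F\|_{L^1}+\|\nabla H\|^2\le C\,\Theta(\lambda)/\lambda .$$

Integrate the equation for $H$ over $(t,t+t')$, test it with $H(t+t')-H(t)$, and integrate in $t$. The test function is bounded by one. So the time increment of $H$ with step $t'$ has squared $L^2$ norm at most $Ct'\,\Theta(\lambda)/\lambda$. Space increments are controlled by $\nabla H$. Consequently
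$$\int_{\{t>L^2\}}\int_{Q_L(y)}|H(y')-H(y)|^2\,dy'\,dy\le CL^{D+2}\,\Theta(\lambda)/\lambda .$$

If $r(y)<-3\lambda$, $y\notin Z$ and $t>L^2$, then $H(y)=1$. By Lemma 4, the inner integral is then at least $c\Lambda^{-2}\rho^D$. The points with $t\le L^2$ have measure at most $CL^2$. The claim follows from (22). ∎

**Proof of (18).** For $\lambda\ge C_0\rho^2$, Lemma 4 gives
$$\Theta(3\lambda)\le3\lambda+C\rho^2\big(1+\rho^{-\epsilon_0}\|w\|\big)+\int_{\{r<-3\lambda\}\setminus Z}z^- .\tag{25}$$
We use this first crudely and then sharply.

Take $\lambda=\rho^{1/2}$. Since $\Theta(\lambda)\le C$ and $\|z^-\|\le C$, Lemma 5 and the Cauchy–Schwarz inequality bound the last integral by $C\rho^{3/4-\epsilon_0/2}$. So $\Theta(3\lambda)\le C\rho^{1/2}$, and (21) gives
$$\mathcal D+c\|p\|^2\le\xi(z)+C\rho^{1/2}.$$
If $\xi(z)\ge\rho^{1/2}$, this proves (18).

Otherwise $\|p\|\le C\rho^{1/4}$, and (15) gives $\|w\|\le C\rho^{1/8}$. By (19),
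$$z^-\le W+C\rho^{1/(2D+8)}\le W+\tfrac12\rho^{2\epsilon_0}.$$
Hence $z^-\le2W$ on $\{z^->\rho^{2\epsilon_0}\}$, and
$$\int_{\{z^->\rho^{2\epsilon_0}\}}z^-\le C\rho^{-4\epsilon_0}\int W^{2+2/D}\le C\rho^{-4\epsilon_0}\|p\|^{2+2/D}\le C\rho^{\epsilon_0}\|p\|^2 .$$
On the rest of $\{r<-3\lambda\}\setminus Z$, use $z^-\le\rho^{2\epsilon_0}$ and Lemma 5. For every $\lambda\ge C_0\rho^2$, (25) becomes
$$\Theta(3\lambda)\le C\lambda+C\rho^{\epsilon_0}\|p\|^2+C\rho^{\epsilon_0}\,\Theta(\lambda).$$
Start from $\Theta(C_0\rho^2)\le C$ and apply this $2/\epsilon_0=40D$ times. The result is
$$\Theta(3^{40D}C_0\rho^2)\le C\rho^2+C\rho^{\epsilon_0}\|p\|^2 .$$
Insert this in (21). For small $\rho_0$ the last term is absorbed by $c\|p\|^2$, and (18) follows.

**End of the proof of Theorem 1.** We claim that $\mathcal D+\|p\|^2\le C\Delta$ if $K$ is large enough. Put $\rho=\gamma^{1/(s+1/4)}$, so that $\rho^2=\gamma^{2\kappa}$. If (17) holds, the claim follows from (18). If $\gamma=0$, apply (18) with arbitrary small $\rho$ and let $\rho\to0$.

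In the remaining case $\rho\ge\rho_0R^{-1/(s+4)}$. Since $2(s+\frac14)/(s+4)\le2-4/s$, this gives $\gamma^2R^{2-4/s}\ge c$. By (15), $\Delta\ge1$ for large $K$, and the claim holds again.

In particular $\Delta\ge0$, and so $\Delta\ge\xi(z)^+$. By (15),
$$\|w\|^4\le C\,\xi(z)^++C\|p\|^2\le C\Delta.$$
This is the first inequality in (9). The second follows from Lemma 1. ∎

### 5.5 Proof of Theorem 2

We first record a closedness property. Suppose that $f_n\to f$ in $g+X$ and $\xi_n\in\partial J(f_n)$. Along a subsequence, both arguments of the minimum converge a.e., and the functions $\chi_n$ in (4) converge weakly-$*$. Their limit is admissible for $f$. Since $w_n\to w$ in $L^2$, this subsequence of $\xi_n$ converges weakly to an element of $\partial J(f)$.

Identify $X$ with its dual, and let $\mathcal A_n:\mathbb R^{n(d+3)}\to X$ be the derivative of $\theta\mapsto f_\theta$ at $\theta^0$. Since $\mathbb E|\alpha|^4<\infty$, the operator $\mathcal A$ is Hilbert–Schmidt into $X$. The operator $\mathcal A_n\mathcal A_n^*$ is a mean of $n/2$ i.i.d. terms with expectation $\mathcal A\mathcal A^*$. By the strong law of large numbers, almost surely,
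$$\mathcal A_n\mathcal A_n^*\to\mathcal A\mathcal A^*\ \text{ in norm},\qquad n^{-1/2}\max_{i\le n}(1+|\alpha_i^0|)^2\to0 .$$

Fix such a sample. The second derivative of $\theta\mapsto f_\theta\in g+X$ is block diagonal. Its blocks are bounded by $Cn^{-1/2}(1+|\beta_i|)(1+|\alpha_i|)^2$. Hence, uniformly for $|\theta-\theta^0|\le\bar R$,
$$\|D_\theta f_\theta-\mathcal A_n\|_{\rm op}\to0,\qquad\|f_\theta-g-\mathcal A_n(\theta-\theta^0)\|_2\to0 .\tag{26}$$

Suppose that the assertion fails for some $\bar R$ and $\varepsilon$ along a sequence $n\to\infty$. Let $\theta_n$ be the corresponding parameters, with $\zeta_n=\xi_n(\nabla_\theta f_{\theta_n})$ and $\xi_n\in\partial J(f_{\theta_n})$. For each orthogonal projection $\Pi$ of finite rank on $X$,
$$\|(I-\Pi)\mathcal A_n\|_{\rm op}\to\|(I-\Pi)\mathcal A\|_{\rm op}.$$
The limit can be made arbitrarily small by the choice of $\Pi$. So $\mathcal A_n(\theta_n-\theta^0)$ is relatively compact in $X$. Along a subsequence,
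$$f_{\theta_n}\to f=g+z\ \text{ in }g+X,\qquad1+|\theta_n-\theta^0|\to R,\qquad\xi_n\rightharpoonup\xi\in\partial J(f).$$

For every $v\in X$ we have $|\langle z,v\rangle|\le(R-1)\langle\mathcal A\mathcal A^*v,v\rangle^{1/2}$. Thus $z\in\mathcal H$ and $\|z\|_{\mathcal H}\le R-1$. By (26) and the compactness of $\mathcal A\mathcal A^*$,
$$\zeta_n\cdot(\theta_n-\theta^0)\to\xi(z),\qquad|\zeta_n|^2\to\langle\mathcal A\mathcal A^*\xi,\xi\rangle=\|\xi\|_{\mathcal H^*}^2 .$$
The loss and the error also converge. In the limit, $\Delta_\varepsilon$ becomes $\Delta+\varepsilon$. By Theorem 1, both inequalities in (9) are strict with this value. They therefore hold for large $n$ along the subsequence, a contradiction. ∎

### 5.6 Proof of Theorem 3

The map $\partial_\theta J$ is locally bounded and has nonempty convex values. Its graph is closed by 5.5. So (5) has local solutions, see Aubin and Cellina [1984, Chapter 2].

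Along a solution, both arguments of the minimum are locally Lipschitz in $\tau$, uniformly in $y$. Two Lipschitz functions have equal derivatives a.e. on the set where they agree. By Fubini's theorem, for a.e. $\tau$ we thus have $w\,\partial_\tau w=p\,\partial_\tau\mathcal G[f]+q\,\partial_\tau f$ a.e. in $\Omega_T$, for every admissible $\chi$. Writing $J(\tau)=J(f_{\theta(\tau)})$, we obtain
$$J'(\tau)=-|\dot\theta(\tau)|^2,\qquad|\theta(\tau)-\theta^0|^2\le\tau J(g).\tag{27}$$
In particular, solutions are global.

Fix $\mathcal T\ge1$. Apply Theorem 2 with $\bar R=1+\sqrt{\mathcal TJ(g)}$, $\varepsilon=1/\mathcal T$ and $\zeta=-\dot\theta$. Then $\Delta_\varepsilon\ge0$, and for $\tau\le\mathcal T$,
$$\tfrac12|\theta(\tau)-\theta^0|^2+\int_0^\tau\Delta_\varepsilon\le1+K\int_0^\tau\big(|\dot\theta|^{2\kappa}+|\dot\theta|^2R^{2-4/s}\big).$$

Put $\eta=2/(4s-1)$, so that $(1+\eta)\kappa=2\eta\le2/s$. Let $S=\sup_{\tau\le\mathcal T}(1+\tau)^\eta J(\tau)$. By Hölder's inequality and (27), the integral of $|\dot\theta|^{2\kappa}$ over $[2^j-1,2^{j+1}-1]\cap[0,\mathcal T]$ is at most
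$$2^{j(1-\kappa)}\big(S2^{-j\eta}\big)^\kappa=S^\kappa2^{j(1-2\eta)} .$$
Also $\int_0^\tau|\dot\theta|^2R^{2-4/s}\le C(1+\tau)^{1-2/s}$ by (27). Therefore
$$\tfrac12|\theta(\tau)-\theta^0|^2+\int_0^\tau\Delta_\varepsilon\le C(1+S^\kappa)(1+\tau)^{1-2\eta}.\tag{28}$$

The loss is nonincreasing, so the first inequality in (9) gives $\tau J(\tau)^2\le C\int_0^\tau\Delta_\varepsilon$. With (28) and $J(\tau)\le J(g)$, this yields $S^2\le C(1+S^\kappa)$. Hence $S\le C$, which proves the first bound in (10).

By (28), $R^2\le C\mathcal T^{1-2\eta}$ on $[0,\mathcal T]$, and the mean of $\Delta_\varepsilon$ there is at most $C\mathcal T^{-2\eta}$. The second inequality in (9) gives
$$\frac1{\mathcal T}\int_0^{\mathcal T}\frac{E^4}{1+E^2}\,d\tau\le C\mathcal T^{-\eta}+C\mathcal T^{\frac{1-2\eta}{s-1}-2\eta}\le C\mathcal T^{-1/(4s^2)},$$
because
$$\frac{1-2\eta}{s-1}-2\eta=-\frac1{(4s-1)(s-1)} .$$
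With $F=E^4/(1+E^2)$ we have $E^2\le2F+\sqrt{2F}$. Jensen's inequality now gives the second bound in (10).

Finally, by (26), $f_{\bar\theta}-\mathcal T^{-1}\int_0^{\mathcal T}f_{\theta(\tau)}\,d\tau$ tends to zero in $X$ as $n\to\infty$, uniformly over solutions of (5). The last assertion follows from the convexity of $\|\cdot\|_V^2$. ∎

### 5.7 Proof of Theorem 4

Put $A=\lambda|\theta-\theta^0|^2\le2J(g)$. Apply Theorem 2 with $\bar R=1+\sqrt{2J(g)/\lambda}$, $\varepsilon=\lambda$ and $\zeta=-\lambda(\theta-\theta^0)$. Then $\zeta\cdot(\theta-\theta^0)=-A$, $|\zeta|^2=\lambda A$ and $R^2\le C/\lambda$. So
$$A+\Delta_\varepsilon\le K(\lambda A)^\kappa+C\lambda^{2/s}.$$

Let $\eta'=\kappa/(1-\kappa)=4/(4s-3)\le2/s$. Since $\Delta_\varepsilon\ge0$, Young's inequality gives $A+\Delta_\varepsilon\le C\lambda^{\eta'}$. In particular $R^2\le C\lambda^{\eta'-1}$. By (9),
$$J(f_\theta)\le C\lambda^{\eta'/2},\qquad\frac{E^4}{1+E^2}\le C\lambda^{\eta'/2}+C\lambda^{3/((4s-3)(s-1))}\le C\lambda^{1/(4s^2)} .$$
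Both bounds of the theorem follow. ∎

## 6 Conclusions

A small minimum residual does not identify the solution of a parabolic variational inequality, but gradient training of wide networks on this residual does. The flow limits the displacement of the parameters just enough to exclude the concentration that a wrong supersolution requires. This replaces assumed bounds on the trained networks by an estimate proved from the dynamics. It also gives convergence of the primal value in the truncated investment and stopping problem.

Our rates are slow and the constants depend on the dimension, so the results establish convergence and say little about efficiency. They concern continuous-time training with exact integrals. Without weight decay, convergence of the last iterate remains open. So do the cases of purely Gaussian initialization, payoffs with kinks, and nonlinear operators that cannot be linearized by duality.

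## References

A. Alphonse, M. Hintermüller, A. Kister, C. H. Lun, and C. Sirotenko. A neural network approach to learning solutions of a class of elliptic variational inequalities, 2024, arXiv:2411.18565.

J.-P. Aubin and A. Cellina. *Differential Inclusions*. Springer, 1984.

A. Bensoussan and J.-L. Lions. *Applications of Variational Inequalities in Stochastic Control*. North-Holland, 1982.

E. J. Candès. Harmonic analysis of neural networks. *Applied and Computational Harmonic Analysis*, 6:197–218, 1999.

L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. *Advances in Neural Information Processing Systems*, 32, 2019.

D. Cioranescu and F. Murat. A strange term coming from nowhere. In *Topics in the Mathematical Modelling of Composite Materials*, pages 45–93. Birkhäuser, 1997.

D. Damircheli. Certified neural approximations for parabolic obstacle problems, 2026, arXiv:2610.24202.

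C. Esteve-Yagüe, R. Tsai, and S. Osher. When does least-squares residual minimization solve a differential equation?, 2026, arXiv:2609.35716.

C. Geiger and C. Kanzow. On the resolution of monotone complementarity problems. *Computational Optimization and Applications*, 5:155–173, 1996.

M. Hintermüller and J. Ning. NeRI: Neural residual iteration for elliptic operator equations and variational inequalities, 2026, arXiv:2611.18992.

K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 4:251–257, 1991.

A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *Advances in Neural Information Processing Systems*, 31, 2018.

D. Jiang, J. Sirignano, and S. N. Cohen. Global convergence of deep Galerkin and PINNs methods for solving partial differential equations, 2023, arXiv:2305.06000.

A. Khan, K.-A. Mardal, and S. Mishra. Mixed consistent PINNs for elliptic obstacle problems with stability analysis, 2026, arXiv:2604.01719.

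O. A. Ladyženskaja, V. A. Solonnikov, and N. N. Ural'ceva. *Linear and Quasi-linear Equations of Parabolic Type*. American Mathematical Society, 1968.

G. M. Lieberman. *Second Order Parabolic Differential Equations*. World Scientific, 1996.

J.-L. Lions and E. Magenes. *Non-Homogeneous Boundary Value Problems and Applications, Volume II*. Springer, 1972.

P. Poláčik, P. Quittner, and P. Souplet. Singularity and decay estimates in superlinear problems via Liouville-type theorems, I. *Duke Mathematical Journal*, 139:555–579, 2007.

J. Sirignano and K. Spiliopoulos. DGM: A deep learning algorithm for solving partial differential equations. *Journal of Computational Physics*, 375:1339–1364, 2018.

J. Sirignano, K. Spiliopoulos, and S. Cohen. Global convergence of DGM and PINN algorithms for solving nonlinear PDEs, 2026, arXiv:2607.24726.

N. S. Trudinger. Pointwise estimates and quasilinear parabolic equations. *Communications on Pure and Applied Mathematics*, 21:205–226, 1968.

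Y. Yao, L. Rosasco, and A. Caponnetto. On early stopping in gradient descent learning. *Constructive Approximation*, 26:289–315, 2007.

Y. Zhao and H. Zheng. Neural network convergence for variational inequalities, 2025, arXiv:2509.26535.
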